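# Re-scale boosting with a moving center: optimal convergence rates without refitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting builds an estimator from weak learners one at a time, so its numerical convergence rate governs both the cost of training and the size of the model. Lin, Wang and Xu proved that re-scale boosting (RBoosting) converges at the rate $O(k^{-1}\log k)$ on localized dictionaries. We introduce a variant that shrinks the estimator toward a moving center instead of toward zero. On the same dictionaries it attains the rate $O(k^{-2})$ for the square, logistic and exponential losses, with constants independent of the sample size and the dictionary size. The order $k^{-2}$ is optimal among all $k$-term estimators. For general dictionaries and losses of bounded curvature, the method attains, down to the order $k^{-2}$, the metric entropy rate known for fully corrective algorithms, using only one-dimensional searches. We also remove the logarithm and the localization assumption for RBoosting itself, and show that its exact worst-case order is $k^{-1}$.

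## I. Introduction

Many methods for regression and classification minimize an empirical risk $Q$ over linear combinations of simple functions $g_1,\dots,g_n$. Boosting [2] selects one such weak learner at each iteration. A basic question is how quickly the risk of the resulting $k$-term estimator approaches that of an arbitrary combination $h$.

Lin, Wang and Xu [1] proposed RBoosting, which multiplies the current estimator by $1-\alpha_k$ before each linear search. They assume the localization condition $\sum_i g_i^2(x)\le C_1$, and their proof uses upper and lower curvature bounds along the weak learners. Their main theorem gives
$$Q(f_k)-Q(h)\le C(\|h\|_1^2+\log k)k^{-1}.\tag{1}$$
Almost optimal rates of this kind were developed further in [3], [4]. Rates without a logarithm are known for prescribed relaxation when the objective is a norm [5], and the rate $O(k^{-1})$ is known for several other relaxed algorithms with convex objectives [6]–[9].

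Two lines of work go beyond $k^{-1}$. The first uses *fully corrective* algorithms, which minimize $Q$ over the span of all selected learners at every iteration. Siegel and Xu [10] and Li and Siegel [11] showed that, for the square loss, the rate is then governed by the entropy numbers of the convex hull of the dictionary. Xu and Xu [12, Theorem 3.1] and Li and Zhang [13, Theorem 3.6] extended this to smooth convex objectives. For a nonquadratic loss, the price is a $k$-dimensional nonlinear minimization at iteration $k$.

The second line adds momentum to boosting or matching pursuit [14]–[16], and its guarantees depend on the dimension. For example, Lu et al. [15] obtain $O(\Theta^{-4}k^{-2})$, where the minimal cosine angle $\Theta$ vanishes unless the dictionary spans all functions on the sample.

Our purpose is to obtain fast rates with neither refitting nor dimension-dependent constants. We propose *re-scale boosting with a moving center* (MRBoosting) and prove four results.

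1. For smooth losses, the error of MRBoosting is at most a constant times the sum of the entropy rate and the accelerated gradient rate. This gives $O(k^{-2})$ under the localization condition of [1].
2. Under that condition, the rate $O(k^{-2})$ also holds for the exponential loss, with a constant polynomial in $\|h\|_1$ and independent of the sample size. We know of no earlier bound of this kind, even for a fully corrective algorithm.
3. RBoosting itself satisfies (1) without the logarithm, the localization condition or the lower curvature bound.
4. These orders are sharp. In particular, no choice of shrinkage degrees takes RBoosting beyond $k^{-1}$.

Several ingredients are borrowed. The potential argument is in the style of Nesterov [17], and coupling two sequences by a linear search appears in [18]. Gradient or accelerated steps on the selected elements are used in [19]–[21]. The volume estimate relating successive distances to entropy comes from [10], [11]. What we add is a rule by which the momentum adapts to the part of each new learner that lies outside the current span.

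Section II describes the algorithm and Section III states the results. Sections IV–VI contain the proofs, and Section VII concludes.

## II. Re-scale boosting with a moving center

Given a sample $(X_i,Y_i)_{i=1}^m$, write $\mathbf E_m$ for the sample mean and put
$$Q(f)=\mathbf E_m\,\phi(f(X),Y).$$
Throughout, $\phi$ is nonnegative, and it is convex and twice continuously differentiable in its first argument. We denote by $Q'(f,v)$ and $Q''(f,v)$ the first two derivatives of $\beta\mapsto Q(f+\beta v)$ at $0$. For a dictionary $S=\{g_1,\dots,g_n\}$, let
$$\|h\|_1=\min\Big\{\sum_j|a_j|:h=\sum_ja_jg_j\Big\},\qquad \mathcal D=\{f\in\operatorname{Span}(S):Q(f)\le Q(0)\}.$$

We take RBoosting with the initialization, indexing and sign symmetry used in the proofs of [1].

> **Algorithm 1 (RBoosting).** Set $f_0=0$. For $k\ge1$, choose $g_k^*\in S$ maximizing $|Q'(f_{k-1},g)|$, and set
> $$f_k=(1-\alpha_k)f_{k-1}+\beta_k^*g_k^*,$$
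> where $\beta_k^*\in\mathbb R$ minimizes the resulting risk. As in [1], this minimizer is assumed to exist.

The new algorithm uses an inner product on $\operatorname{Span}(S)$, with norm $\|\cdot\|$. We consider two choices.

- The *empirical inner product* is $\langle f,g\rangle=\mathbf E_m f(X)g(X)$. Functions that agree on the sample are identified.
- For the *coefficient inner product*, combinations are treated as coefficient vectors, and $g_1,\dots,g_n$ are orthonormal. A comparison function $h$ is represented by coefficients attaining $\|h\|_1$.

Put $\rho=\max_{g\in S}\|g\|$, so that $\|h\|\le\rho\|h\|_1$. The input $\mu\ge0$ below is a lower bound on the curvature. The choice $\mu=0$ is always allowed.

> **Algorithm 2 (MRBoosting).**
>
> **Step 1 (Initialization).** Set $f_0=z_0=0$ and $V_0=\{0\}$. Perform Steps 2–5 for $k=1,2,\dots$
>
> **Step 2 (Re-scaling).** Set $u_k=(1-\alpha_k)f_{k-1}+\alpha_kz_{k-1}$, where $\alpha_k\in[0,1]$ minimizes $Q(u_k)$.
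>
> **Step 3 (Projection of gradient).** Define $p_k\in V_{k-1}$ by $\langle p_k,v\rangle=-Q'(u_k,v)$ for all $v\in V_{k-1}$, and put
> $$F_k(g)=-Q'(u_k,g)-\langle p_k,g\rangle .$$
> Choose $g_k^*$ attaining $M_k=\max_{g\in S}|F_k(g)|$. Let $q_k$ be the component of $g_k^*$ orthogonal to $V_{k-1}$, and let $V_k=V_{k-1}+\mathbb Rg_k^*$.
>
> **Step 4 (Linear search).** Choose $f_k$ on one of the lines $u_k+\mathbb Rp_k$ and $u_k+\mathbb Rq_k$, so that $\Delta_k=Q(u_k)-Q(f_k)$ is at least half the supremum of the decreases available on these two lines. Put $\delta_k=M_k^2/(\rho^2\Delta_k)$.
>
> **Step 5 (Moving the center).** For $k=1$, set $\tau_1=\delta_1/2$ and $z_1=0$. For $k\ge2$, set
> $$\theta_k=\min\left\{\frac12,\ \sqrt{\frac{(\tau_{k-1}+\mu)\Delta_k}{2\|p_k\|^2}},\ \frac{\tau_{k-1}}{2\delta_k}\right\},\qquad \tau_k=\Big(1-\frac{\theta_k}2\Big)\tau_{k-1},$$
> $$z_k=\frac{(1-\theta_k)(\tau_{k-1}+\mu)z_{k-1}+\theta_k(p_k+\mu u_k)}{\tau_k+\mu}.$$

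An entry with zero denominator is omitted from the minimum. If $p_k=0$ and $M_k=0$, then $u_k$ minimizes $Q$ on $\operatorname{Span}(S)$. In that case we stop and put $f_j=u_k$ for $j\ge k$, and all the upper bounds below hold trivially for these $j$. Otherwise $\Delta_k>0$. Indeed, $F_k$ vanishes on $V_{k-1}$ and $p_k\perp q_k$, so
$$Q'(u_k,p_k)=-\|p_k\|^2,\qquad |Q'(u_k,q_k)|=M_k.\tag{2}$$
By induction, $f_k,z_k\in V_k$ and $Q(f_k)\le Q(u_k)\le Q(f_{k-1})$. Thus $f_k$ uses at most $k$ weak learners, and $u_k,f_k\in\mathcal D$.

With the empirical inner product, $p_k$ is the projection of the usual pseudo-residuals onto $V_{k-1}$, and the weak learner is selected against what remains. The nonzero $q_i$ provide an orthogonal basis for this projection. With the coefficient inner product, $p_k$ is the negative gradient in the selected coordinates, and the search picks the best unselected learner.

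An iteration therefore needs one gradient, one dictionary search, three one-dimensional searches and $O(m\min\{k,n\})$ further operations. The last cost does not exceed the $O(mn)$ cost of scanning an unstructured dictionary. No shrinkage degree, smoothness constant or bound on $\|h\|_1$ has to be supplied.

## III. Theoretical behaviors of MRBoosting

We use two assumptions, each only where stated. The first is the dictionary assumption of [1].

**Assumption 1.** $\sum_{i=1}^ng_i^2(x)\le C_1$ for all $x$.

**Assumption 2.** There is $L>0$, with $L\ge\mu$, such that
$$\mu\|v\|^2\le Q''(f,v)\le L\|v\|^2\qquad(f\in\mathcal D,\ v\in\operatorname{Span}(S)).$$

If $\phi''\le\lambda$, then Assumption 2 holds in the empirical norm with $L=\lambda$ and $\mu=0$. One may take $\lambda=2$ for the square loss and $\lambda=1/4$ for the logistic loss.

Let $\varepsilon_j$ be the infimum of the radii $r$ for which $2^j$ balls of radius $r$ cover $\{h:\|h\|_1\le1\}$. From now on, $C$ and $c$ denote positive absolute constants.

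**Theorem 1.** *Under Assumption 2, MRBoosting satisfies, for every $h\in\operatorname{Span}(S)$ and $k\ge2$,*
$$Q(f_k)-Q(h)\le CL\|h\|_1^2\left(\varepsilon_{\lfloor k/2\rfloor}^2+\rho^2\min\Big\{k^{-2},\,e^{-k\sqrt{\mu/L}/24}\Big\}\right).$$

In a Hilbert space, the fully corrective bound of [13, Theorem 3.6] is $CL\|h\|_1^2\varepsilon_k^2$. If $\varepsilon_j=O(j^{-s})$, Theorem 1 gives the same order $k^{-2s}$ for every $s\le1$, and for every $s$ when $\mu>0$. The gain over that result is the removal of the inner minimization. This matters for nonquadratic losses, since for the square loss refitting is already a projection.

**Corollary 1.** *Suppose $\phi''\le\lambda$, and use the empirical inner product with $\mu=0$. The following hold for all $h\in\operatorname{Span}(S)$ and $k\ge1$.*

*(i) Under Assumption 1,*
$$Q(f_k)-Q(h)\le C\lambda C_1\|h\|_1^2\,k^{-2}.$$

*(ii) Let $A\ge\rho$ and $\nu\ge2$. If $S$ can be covered by at most $(A/r)^\nu$ balls of radius $r$ for every $0<r\le A$, then*
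$$Q(f_k)-Q(h)\le C\lambda A^2\|h\|_1^2\,k^{-1-2/\nu}.$$

Part (i) improves (1) by a factor of order $k\log k$. It does not conflict with the $k^{-1}$ lower bound quoted in [1], because an orthonormal dictionary has $C_1\ge n$.

Part (ii) covers $\{\pm1\}$-valued learners, for which Assumption 1 forces $C_1\ge n$. For VC dimension $D\ge1$, Haussler's theorem [22] bounds the covering number by $e(D+1)(8e/r^2)^D$ for $r\le1$. Hence one may take $A=4e$ and $\nu=2D$, and the rate is $k^{-1-1/D}$. Decision stumps on $\mathbb R^d$ form $2d$ chains, each covered by $\lceil4/r^2\rceil$ balls. For them one may take $A^2=10d$ and $\nu=2$, and the rate is $dk^{-2}$.

The exponential loss needs a separate argument. Its curvature on $\mathcal D$ in the empirical norm can be of order $m$. In the uniform norm, the bound of [13] carries a squared Banach–Mazur factor, which can be of order $k$.

**Theorem 2.** *Let $\phi(f,y)=e^{-yf}$ with $y\in\{\pm1\}$, and let Assumption 1 hold. Run MRBoosting with the coefficient inner product and $\mu=0$. For $0\ne h\in\operatorname{Span}(S)$, put $K=C_1\|h\|_1^2$. Then, for every $k\ge1$,*
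$$Q(f_k)-Q(h)\le C\big(Kk^{-2}+e^{-ck/K}\big).$$
*In particular, $Q(f_k)-Q(h)\le C(K+K^2)k^{-2}$.*

We next return to the original algorithm. Of the hypotheses of [1, Theorem 1], we keep only the upper curvature bound.

**Theorem 3.** *Suppose $Q''(f,g)\le L_S$ for all $f\in\mathcal D$ and $g\in S$, where $L_S>0$. Then RBoosting with $\alpha_k=3/(k+3)$ satisfies, for every $h\in\operatorname{Span}(S)$ and $k\ge1$,*
$$Q(f_k)-Q(h)\le\frac{9L_S\|h\|_1^2+12\,(Q(0)-Q(h))}{4(k+3)}.$$

Finally, we give the matching lower bounds. In each statement, the sample, the dictionary and a function $h$ with $\|h\|_1=1$ are chosen depending on $k$.

**Theorem 4.** *For every $k\ge1$ there are examples with the following properties.*

*(i) Assumption 1 holds with $C_1=1$, and every combination $f$ of at most $k$ learners has $Q(f)-Q(h)\ge k^{-2}/24$. There are such examples for both the square loss and the exponential loss.*

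*(ii) For the square loss and any given $\nu\ge2$, the hypothesis of Corollary 1(ii) holds with $A=1$, and every such $f$ has $Q(f)-Q(h)\ge k^{-1-2/\nu}/8$.*

*(iii) For the square loss, $C_1=2$ and $1\le Q''(f,g)\le2$ for all $f$ and all $g\in S$, but RBoosting has $Q(f_k)-Q(h)\ge1/(32k)$ for every choice of $\alpha_1,\dots,\alpha_k\in[0,1]$.*

By (iii), a change of algorithm is necessary to reach the rate $k^{-2}$.

## IV. Proof of Theorem 1

We need three lemmas. The first is the usual descent estimate, with curvature controlled only on $\mathcal D$.

**Lemma 1.** *Let $f\in\mathcal D$, and suppose $Q''(\cdot,v)\le\Lambda$ on $\mathcal D$, with $\Lambda>0$. Then some $\beta\in\mathbb R$ satisfies $Q(f+\beta v)\le Q(f)-Q'(f,v)^2/(2\Lambda)$.*

*Proof.* Let $\psi(\beta)=Q(f+\beta v)$. We may assume $\psi'(0)=-M<0$. Put $T=\sup\{\beta\ge0:\psi'(\beta)\le0\}$. For $0\le\beta<T$ we have $f+\beta v\in\mathcal D$, so $\psi'(\beta)\le-M+\Lambda\beta$. If $T$ is finite, then $\psi'(T)=0$. Hence $T\ge M/\Lambda$ in all cases, and integration over $[0,M/\Lambda]$ gives the claim. ∎

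Under Assumption 2, Lemma 1, (2) and Step 4 give
$$\|p_k\|^2\le4L\Delta_k,\qquad \delta_k\le4L\|q_k\|^2/\rho^2\le4L.\tag{3}$$

If $h\notin\mathcal D$, then $Q(f_k)<Q(h)$ and there is nothing to prove. Fix $h\in\mathcal D$, put $B=\|h\|_1$, and define
$$\Phi_k=Q(f_k)-Q(h)+\frac{\tau_k+\mu}{2}\|h-z_k\|^2,$$
$$R_k=Q(h)-Q(u_k)-Q'(u_k,h-u_k)-\frac\mu2\|h-u_k\|^2.$$
The segment from $u_k$ to $h$ lies in $\mathcal D$, so $R_k\ge0$.

**Lemma 2.** *For $k\ge2$,*
$$\Phi_k\le(1-\theta_k)\Phi_{k-1}+\tfrac12\theta_k\tau_{k-1}\rho^2B^2-\theta_kR_k.\tag{4}$$
*For $k\ge1$,*
$$Q(f_k)-Q(h)\le\Phi_k\le\rho^2B^2\tau_k.\tag{5}$$

*Proof.* Step 2 gives $Q'(u_k,z_{k-1}-u_k)\ge0$. Also $F_k(z_{k-1})=0$ and $F_k(h)\le BM_k$. Therefore
$$-Q'(u_k,h-u_k)\le-Q'(u_k,h-z_{k-1})\le\langle p_k,h-z_{k-1}\rangle+BM_k,$$
and hence
$$Q(u_k)-Q(h)\le\langle p_k,h-z_{k-1}\rangle+BM_k-\frac\mu2\|h-u_k\|^2-R_k.\tag{6}$$

For $k=1$ we have $u_1=p_1=z_1=0$, so
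$$\Phi_1\le BM_1-\Delta_1+\frac{\tau_1}2\|h\|^2\le\frac{B^2M_1^2}{4\Delta_1}+\frac{\tau_1}2\rho^2B^2=\rho^2B^2\tau_1.$$

Let $k\ge2$, and abbreviate $\theta=\theta_k$, $\tau=\tau_{k-1}$ and $z=z_{k-1}$. Combining (6), with weight $\theta$, and $Q(u_k)\le Q(f_{k-1})$, with weight $1-\theta$, gives
$$\begin{aligned}Q(f_k)-Q(h)\le{}&(1-\theta)(Q(f_{k-1})-Q(h))+\theta\langle p_k,h-z\rangle+\theta BM_k\\&-\frac{\theta\mu}2\|h-u_k\|^2-\theta R_k-\Delta_k.\end{aligned}\tag{7}$$

Put $a=(1-\theta)(\tau+\mu)$. The point $z_k$ is the weighted mean of $z+\theta p_k/a$, $u_k$ and $0$. The weights are $a$, $\theta\mu$ and $\theta\tau/2$, and their sum is $\tau_k+\mu$. Convexity of the squared norm yields
$$\begin{aligned}\frac{\tau_k+\mu}2\|h-z_k\|^2\le{}&\frac a2\|h-z\|^2-\theta\langle p_k,h-z\rangle+\frac{\theta^2\|p_k\|^2}{2a}\\&+\frac{\theta\mu}2\|h-u_k\|^2+\frac{\theta\tau}4\rho^2B^2.\end{aligned}\tag{8}$$

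The first two entries in the definition of $\theta$ give $\theta^2\|p_k\|^2/(2a)\le\Delta_k/2$. The third gives
$$\theta BM_k-\frac{\Delta_k}2\le\frac{\theta^2B^2M_k^2}{2\Delta_k}=\frac{\theta^2\delta_k}{2}\rho^2B^2\le\frac{\theta\tau}4\rho^2B^2.$$
Adding (7) and (8) now proves (4). Since $(1-\theta)\tau+\theta\tau/2=\tau_k$, induction proves (5). ∎

It remains to show that $\tau_k$ decreases quickly. This happens because few of the $q_k$ can be long. Define
$$w_j=\max_{v_1,\dots,v_j\in S}\ \min_{1\le i\le j}\operatorname{dist}\big(v_i,\operatorname{span}\{v_1,\dots,v_{i-1}\}\big).$$
Part (b) below is the volume argument of [10], [11], included for completeness.

**Lemma 3.**

*(a) At most $j-1$ indices $i$ satisfy $\|q_i\|>w_j$.*

*(b) $w_j^2\le2\pi e\,j\,\varepsilon_j^2$.*

*(c) $w_j^2\le j^{-1}\sum_{g\in S}\|g\|^2$.*

*(d) If fewer than $j$ balls of radius $r$ cover $S$, then $w_j\le2r$.*

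*Proof.* Passing to a subsequence can only increase the distance from a learner to the span of its predecessors. This proves (a).

For the other parts, assume $w_j>0$ and take $v_1,\dots,v_j$ attaining it. These vectors are linearly independent, and their absolutely convex hull has $j$-dimensional volume at least $(2w_j)^j/j!$. For any $r>\varepsilon_j$, this hull is covered by $2^j$ balls of radius $r$, whose centers may be projected onto its span. The Euclidean unit ball has volume at most $(2\pi e/j)^{j/2}$. Thus
$$w_j^j\le j!\,(2\pi e/j)^{j/2}r^j,$$
and (b) follows from $j!\le j^j$.

The $v_i$ are distinct and have norms at least $w_j$, which gives (c). In (d), two of them lie in the same ball. ∎

*Proof of Theorem 1.* Put $t_i=\tau_i/(2L)$ and $\kappa=\mu/L$. By (3), $t_i\le t_1\le1$. Call an iteration $i\ge2$ *fast* if
$$\theta_i\ge\max\{\sqrt{t_{i-1}}/2,\ \sqrt\kappa/3\},$$
and *slow* otherwise. By (3), the second entry defining $\theta_i$ is at least $\sqrt{t_{i-1}/4+\kappa/8}$. So the first two entries both satisfy the displayed bound, and a slow iteration must have $M_i>0$ and
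$$\theta_i=\frac{Lt_{i-1}}{\delta_i}\ge\frac{\rho^2t_{i-1}}{4\|q_i\|^2}.\tag{9}$$

Every iteration satisfies $t_i^{-1}\ge(1+\theta_i/2)t_{i-1}^{-1}$. Using $T+\sqrt T/4\ge(\sqrt T+1/9)^2$ for $T\ge1$, we obtain
$$\begin{aligned}&\text{slow:}&&t_i^{-1}\ge t_{i-1}^{-1}+\frac{\rho^2}{8\|q_i\|^2};\\&\text{fast:}&&t_i^{-1/2}\ge t_{i-1}^{-1/2}+\frac19,\qquad t_i\le e^{-\sqrt\kappa/6}\,t_{i-1}.\end{aligned}\tag{10}$$

Let $j=\lfloor k/2\rfloor$. By Lemma 3(a), at least $k-j\ge k/2$ of the iterations $2,\dots,k$ have $\|q_i\|\le w_j$. If at least $k/4$ of these are slow, then $t_k\le32w_j^2/(\rho^2k)$. Otherwise at least $k/4$ are fast, and
$$t_k\le\min\{(36/k)^2,\ e^{-k\sqrt\kappa/24}\}.$$
By (5),
$$Q(f_k)-Q(h)\le CLB^2\left(\frac{w_j^2}{k}+\rho^2\min\{k^{-2},e^{-k\sqrt\kappa/24}\}\right).\tag{11}$$
Lemma 3(b) completes the proof. ∎

*Proof of Corollary 1.* Under Assumption 1, $\sum_{g\in S}\|g\|^2\le C_1$. Hence $\rho^2\le C_1$, and $w_j^2\le C_1/j$ by Lemma 3(c). In case (ii), Lemma 3(d), together with $w_1\le\rho\le A$, gives $w_j\le2Aj^{-1/\nu}$. For $k\ge2$, insert these bounds in (11) and use $j\ge k/3$. For $k=1$, use (5) and $\tau_1\le2L$. ∎

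## V. Proof of Theorem 2

In the coefficient norm every new learner has $\|q_i\|=1$, so Lemma 3 gives no gain. We instead compare the curvature at $u_i$ with the curvature at $h$, and pay for the difference with the term $R_i$ in (4).

Here $\rho=1$ and $Q(0)=1$. Assumption 1 and the Cauchy–Schwarz inequality give $v(x)^2\le C_1\|v\|^2$. Therefore, for $f\in\mathcal D$,
$$Q''(f,v)=\mathbf E_m\,e^{-Yf}v^2\le C_1\|v\|^2.$$
Section IV thus applies with $L=C_1$, $\mu=0$ and $t_i=\tau_i/(2C_1)$.

We may assume $Q(f_k)>Q(h)$. Then $h\in\mathcal D$ and $\Phi_i>0$ for all $i\le k$. By (5),
$$Q(f_k)-Q(h)\le\min\{1,2Kt_k\}.\tag{12}$$

**Lemma 4.** *For the indices $i\le k$ with $M_i>0$, there are numbers $x_i\ge0$ such that $\sum_i x_i\le2$ and*
$$\delta_i\le24C_1(x_i+R_i).$$

*Proof.* If $M_i>0$, then $g_i^*\notin V_{i-1}$. The learners selected at these indices are therefore distinct, and $q_i=g_i^*$. Put
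$$b_i=C_1^{-1}\mathbf E_m\,e^{-Yh}(g_i^*)^2,\qquad x_i=b_i+\Delta_i.$$
Assumption 1 gives $\sum_i b_i\le Q(h)\le1$. Also $\sum_i\Delta_i\le1$, because $\Delta_i\le Q(f_{i-1})-Q(f_i)$.

The inequality $e^{1-\xi}\ge2-\xi$ implies
$$1\le2e^{-\xi}+(e^{-\xi}-1+\xi)\qquad(\xi\in\mathbb R).$$
Take $\xi=Y(h-u_i)$, multiply by $e^{-Yu_i}(g_i^*)^2$, and average over the sample. The quantity $e^{-Yu_i}(e^{-\xi}-1+\xi)$ is nonnegative and has mean $R_i$. Since $(g_i^*)^2\le C_1$, we get
$$\ell_i:=Q''(u_i,g_i^*)\le C_1(2b_i+R_i).$$

Note that $\ell_i>0$, since $M_i>0$. For $|\beta|\le C_1^{-1/2}$ we have $Q''(u_i+\beta g_i^*,g_i^*)\le3\ell_i$. A step of length $\beta=\min\{M_i/(3\ell_i),C_1^{-1/2}\}$ in the descent direction therefore decreases $Q$ by at least $\beta M_i/2$. Step 4 then gives $\Delta_i\ge\beta M_i/4$. According to which entry attains the minimum,
$$\delta_i\le12\ell_i\qquad\text{or}\qquad\delta_i\le16C_1\Delta_i.$$
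Either inequality proves the claim. ∎

*Proof of Theorem 2.* Since $\Phi_{i-1}>0$, inequality (4) gives
$$\theta_iR_i\le\Phi_{i-1}-\Phi_i+B^2(\tau_{i-1}-\tau_i).$$
Summing, and using (5) and $\Phi_k>0$, we find that for $1\le a<k$,
$$\sum_{i=a+1}^k\theta_iR_i\le2B^2\tau_a=4Kt_a.\tag{13}$$

For $0<s\le1$, let $I_s=\{2\le i\le k:s/2<t_{i-1}\le s\}$. We count its elements.

A slow iteration in $I_s$ has $\theta_i<\sqrt s/2$, and $\theta_i\delta_i=C_1t_{i-1}$ by (9). Lemma 4 gives
$$s/2<t_{i-1}\le12\sqrt s\,x_i+24\,\theta_iR_i.$$
Sum this over the slow iterations, and apply (13) with $a+1=\min I_s$. Their number is at most $48s^{-1/2}+192K$.

By (10), the number of fast iterations in $I_s$ is at most $1+9(\sqrt2-1)s^{-1/2}\le5s^{-1/2}$. Also by (10), every iteration increases $t_i^{-1}$ by at least $1/8$, so $|I_s|\le9/s$. Together these bounds give
$$|I_s|\le192\big(s^{-1/2}+\min\{K,s^{-1}\}\big).$$

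The sets $I_s$ with $s\in\{1,\frac12,\frac14,\dots\}$ and $s\ge t_k$ cover $\{2,\dots,k\}$. Summing over them, we obtain an absolute constant $C_0$ such that
$$k\le C_0\left[t_k^{-1/2}+K\Big(1+\log^+\frac1{Kt_k}\Big)\right].$$
One of the two terms in the brackets is at least $k/(2C_0)$. Hence
$$t_k\le4C_0^2k^{-2}\qquad\text{or}\qquad\min\{1,Kt_k\}\le e^{1-k/(2C_0K)}.$$
With (12), this proves the first assertion. The second follows from $e^{-x}\le x^{-2}$ for $x>0$. ∎

## VI. Proofs of Theorems 3 and 4

The logarithm in (1) comes from estimating the uniform norm of $f_k$. The following argument treats the re-scaling by convexity alone and needs no such estimate.

*Proof of Theorem 3.* By convexity and induction, every RBoosting iterate lies in $\mathcal D$. Put $B=\|h\|_1$ and
$$N_k=\max_{g\in S}|Q'(f_k,g)|,\qquad E_k=Q(f_k)-Q(h)-\frac{N_k^2}{2L_S}.$$
Lemma 1 provides $v\in f_{k-1}+\mathbb Rg_k^*$ with $Q(v)-Q(h)\le E_{k-1}$. The point $(1-\alpha_k)v$ lies on the line over which $f_k$ minimizes $Q$. Hence $Q'(f_k,(1-\alpha_k)v-f_k)=0$, and convexity gives
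$$\begin{aligned}(1-\alpha_k)Q(v)+\alpha_kQ(h)&\ge Q((1-\alpha_k)v+\alpha_kh)\\&\ge Q(f_k)+\alpha_kQ'(f_k,h)\\&\ge Q(f_k)-\alpha_kBN_k.\end{aligned}$$
It follows that
$$E_k\le(1-\alpha_k)E_{k-1}+\alpha_kBN_k-\frac{N_k^2}{2L_S}\le\frac{k}{k+3}E_{k-1}+\frac{9L_SB^2}{2(k+3)^2}.$$
Moreover, $E_0\le BN_0-N_0^2/(2L_S)\le L_SB^2/2$. Since $\frac k{k+2}+\frac2{k+3}\le1$, induction yields
$$E_k\le\frac{9L_SB^2}{4(k+3)}.$$

Finally, $Q(f_k)\le Q((1-\alpha_k)v)\le(1-\alpha_k)Q(v)+\alpha_kQ(0)$. Therefore
$$Q(f_k)-Q(h)\le\frac k{k+3}E_{k-1}+\frac3{k+3}(Q(0)-Q(h)),$$
and the bound on $E_{k-1}$ proves the theorem. ∎

*Proof of Theorem 4.* For (i) and (ii) we rescale the standard orthogonal example; compare [23]. Take $n=2k$ distinct points. Let $g_i$ be $a$ times the indicator of the $i$th point, and let $h=n^{-1}\sum_ig_i$. Every $k$-term combination $f$ vanishes on at least half of the points.

For the square loss, sample each point once, with response $a/n$. Then $Q(h)=0$ and $Q(f)\ge a^2/(8k^2)$. The choice $a=1$ proves (i) for this loss.

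For (ii), take $a^2=n^{1-2/\nu}$, so that $\|g_i\|=n^{-1/\nu}$. If $r\ge n^{-1/\nu}$, one ball covers $S$. Otherwise $n\le r^{-\nu}$ balls do. The lower bound is $a^2/(8k^2)\ge k^{-1-2/\nu}/8$.

For the exponential loss, take $a=1$ and sample each point $2n$ times, with $n+1$ positive labels. The mean loss at a point with prediction $\xi$ is
$$\cosh\xi-n^{-1}\sinh\xi.$$
It equals $1$ at $\xi=0$, and its minimum is $\sqrt{1-n^{-2}}\ge1-\frac23n^{-2}$. Thus $Q(f)\ge1-\frac13n^{-2}$. Since $\cosh\xi-\xi\sinh\xi\le1-\xi^2/2$, we also have $Q(h)\le1-\frac12n^{-2}$. The difference is at least $1/(24k^2)$.

For (iii), let $m=2$ and $\sigma^2=1/(4k)$. Writing functions as their pairs of sample values, take
$$g_\pm=(\sigma,\pm1),\qquad h=\tfrac12(g_++g_-)=(Y_1,Y_2)=(\sigma,0).$$
Then $C_1=2$, $Q(h)=0$ and $Q''(f,g_\pm)=1+\sigma^2$. Write $f_j=(\sigma x_j,y_j)$, so that
$$Q(f_j)=\tfrac12\big(\sigma^2(1-x_j)^2+y_j^2\big).$$
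Since $f_j\in\mathcal D$, we have $|1-x_j|\le1$. For $j\ge1$, exact linear search along either learner gives $|y_j|=\sigma^2|1-x_j|\le\sigma^2$. As $y_0=0$, it follows that
$$|\beta_j^*|=|y_j-(1-\alpha_j)y_{j-1}|\le2\sigma^2.$$
The recursion $x_j=(1-\alpha_j)x_{j-1}+\beta_j^*$ now gives $|x_k|\le2k\sigma^2=1/2$. Hence $Q(f_k)\ge\sigma^2/8=1/(32k)$. ∎

## VII. Conclusion and further discussions

On localized dictionaries, RBoosting has exact worst-case order $k^{-1}$. Re-scaling toward a moving center, combined with a projected gradient, improves this to $k^{-2}$ for all three losses considered in [1], and no $k$-term method does better in general. For smooth losses, the same algorithm adapts to the entropy of an arbitrary dictionary. Two remarks describe the limits of these results.

**Remark 1.** MRBoosting changes the relative weights of earlier learners and stores their sample values, so it uses more memory than RBoosting. Our bounds concern the empirical risk. We have not studied the generalization error or the practical performance of the method.

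**Remark 2.** When $\mu=0$ and the entropy numbers decay faster than $k^{-1}$, the fully corrective bound remains smaller than that of Theorem 1. For the exponential loss, Theorem 2 relies on Assumption 1. We leave open whether the rates of Corollary 1(ii) for VC classes extend to that loss without refitting and with constants polynomial in $\|h\|_1$.
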